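# The joint frailty model of recurrent and terminal events without follow-up times: identification, efficiency and variable selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hospital databases show when a patient was readmitted or died, but often not when the patient ceased to be observable. We ask whether the joint frailty model can be identified, and its variables selected, when censoring times are never seen. Censoring may depend arbitrarily on covariates and past events. With nonparametric baseline hazards and a frailty law restricted only by tail conditions, we list all the cases in which identification fails. For log-normal frailty, or for piecewise constant baselines, there is exactly one: the association parameter $\gamma$ equals one. In the log-normal model with piecewise constant baselines, the efficient score is that of a nonlinear logistic regression for the type of each recorded event. For $\gamma\ne1$, Broken Adaptive Ridge selection based on this score has the oracle properties with a diverging number of covariates. Under independent censoring, a second criterion covers every $\gamma$. We also prove that censoring patients at their last recorded event can make a positive association between recurrences and death appear negative.

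## 1 Introduction

Patients who are admitted to hospital repeatedly may also differ from others in their risk of death. The joint frailty model of Liu, Wolfe and Huang (2004) describes this through an unobserved factor $W$, which multiplies the recurrence rate, and its power $W^\gamma$, which multiplies the death hazard. Huang and Wang (2004) treated the case $\gamma=1$ with an unspecified frailty law. Efficient methods for marginal models are given by Cortese and Scheike (2026).

Variable selection in the joint frailty model was taken up by Han et al. (2020). Chan et al. (2024) brought in the Broken Adaptive Ridge (BAR) method (Liu and Li, 2016; Dai et al., 2018) and studied its oracle properties in diverging dimension. All of these methods for recurrent and terminal events need to know how long each subject was followed.

Work on missing censoring times has supplied that information in other ways. Hu and Lawless (1996) and Hu, Lawless and Suzuki (1998) use supplementary knowledge of the censoring distribution. A recent preprint on a single event (arXiv:2612.11229) uses the censoring times of subjects who have the event, together with the event probability in the cohort. Models of customer purchases assume a parametric law for unseen dropout (Schmittlein, Morrison and Colombo, 1987; Fader, Hardie and Lee, 2005). Without such help, the classical use of event records is to estimate a ratio of two rates, as in the mortality odds ratio of Miettinen and Wang (1981).

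Our motivation is the analysis of the MIMIC-III database by Chan et al. (2024). Their model has an observed, independent censoring time. In MIMIC-III, however, each patient's dates are shifted by a random offset (Johnson et al., 2016), so the time to the close of the database is hidden. A move to another hospital is not recorded either. Their analysis ends follow-up at discharge or death, and it estimates a negative $\gamma$: patients prone to readmission appear less likely to die. This raises a question that we have not found in the literature. What can the joint frailty model recover from the recorded events alone?

This article makes four contributions. **First**, we classify the failures of identification under hidden, history-dependent censoring. Outside three explicit cases, both absolute hazards, the frailty law and $\gamma$ are identified, up to the scale of the frailty. This needs no parametric censoring law and no external data. Unlike the single-event result of Elbers and Ridder (1982), it needs no covariates. **Second**, we give a BAR procedure that uses no follow-up times and prove its oracle properties. Nonsingularity of the information and the rate of the initial estimator are proved rather than assumed. **Third**, we find the efficiency bound and show that the procedure attains it. **Fourth**, we show when censoring at the last recorded event can reverse the apparent association.

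Section 2 presents the model, the methods and the main theorems. Section 3 studies censoring at the last recorded event, and Section 4 relates the results to MIMIC-III. Section 5 concludes. Proofs are in the Appendices.

## 2 Model and Methods

### 2.1 Notation, model and likelihood

Time runs over $(0,\tau]$. A subject has covariates $Z$ and an independent frailty $W=e^u$ with law $G$. Given $(W,Z)$, recurrences form a Poisson process with intensity $a(t)W$. Death occurs independently with hazard $b(t)W^\gamma$ and stops the recurrences. Here

$$a(t)=r_0(t)e^{\beta_1^\top Z},\qquad b(t)=h_0(t)e^{\beta_2^\top Z}. \tag{2.1}$$

Let $A$ and $B$ be the integrals of $a$ and $b$ from $0$. We often suppress $t$ and $Z$. Define

$$\mu_t(dw)=e^{-A(t)w-B(t)w^\gamma}G(dw),\qquad M_t(s)=\int w^s\mu_t(dw). \tag{2.2}$$

We observe only $Z$ and the *record* $X=\{(T_j,\delta_j):j\le N\}$, which may be empty. The $T_j$ are the ordered times of the recorded events, with $\delta_j=0$ for a recurrence and $\delta_j=1$ for death. We consider three classes of censoring mechanisms.

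**(H) History-dependent.** At $t_0=0$, and again after the $k$th recorded recurrence at $t_k$, a time $C_k\in[t_k,\tau]$ is drawn. Its law depends only on $(Z,t_1,\dots,t_k)$, and given these it is independent of the frailty and the future. The next event is recorded if it occurs by $C_k$. Otherwise the record ends. The functions $S_k(t)=P(C_k\ge t\mid Z,t_1,\dots,t_k)$ are unknown, with $S_k(\tau)>0$.

**(F) Frailty-dependent.** Events are recorded up to a time $C\in(0,\tau]$ that is independent of them given $(W,Z)$. The function $S(t\mid w,z)=P(C\ge t\mid W=w,Z=z)$ is unknown and positive.

**(I) Independent.** This is (F) with $S$ free of $w$. It is also a special case of (H).

Under (H), consider the event that the record begins with recurrences at $t_1<\dots<t_k$, followed by an event of type $e\in\{0,1\}$ at $t=t_{k+1}$. Integrating out $W$ gives its density as

$$\prod_{j=1}^k a(t_j)\,\prod_{j=0}^kS_j(t_{j+1})\,\{a(t)M_t(k+1)\}^{1-e}\{b(t)M_t(k+\gamma)\}^{e}. \tag{2.3}$$

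These densities determine the law of $X$ given $Z$, and conversely. The odds that this event is a death are

$$\rho_k(t)=\frac{b(t)\,M_t(k+\gamma)}{a(t)\,M_t(k+1)}, \tag{2.4}$$

which do not involve censoring. They yield a partial log-likelihood in the sense of Cox (1975):

$$\ell^{H}=\sum_{j=1}^N\big[\delta_j\log\rho_{j-1}(T_j)-\log\{1+\rho_{j-1}(T_j)\}\big]. \tag{2.5}$$

Under (I), the censoring product in (2.3) is $S(t)$. Integration over $t_1,\dots,t_k$ then gives $S(t)m(t)P_t(k,e)$, where

$$P_t(k,e)=\frac{A^k\{aM_t(k+1)\}^{1-e}\{bM_t(k+\gamma)\}^e}{k!\,m(t)},\qquad m(t)=\int(aw+bw^\gamma)e^{-Bw^\gamma}G(dw).$$

The $P_t(k,e)$ sum to one. They give the joint law of the number of earlier recurrences and the event type, for an event recorded at $t$. This leads to the composite log-likelihood

$$\ell^{I}=\sum_{j=1}^N\log P_{T_j}(j-1,\delta_j). \tag{2.6}$$

### 2.2 Identifiability

Fix a covariate value and call $(a,b,\gamma,G)$ a *specification*. We impose two conditions.

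**C1.** The functions $\log a$ and $\log b$ are piecewise $C^1$ on $[0,\tau]$, with finitely many pieces, each $C^1$ up to its endpoints.

**C2.** $EW<\infty$, and $Ee^{cW}=\infty$ for some $c>0$.

Log-normal, gamma and inverse Gaussian frailties satisfy C2. Replacing $(W,a,b)$ by $(\kappa W,a/\kappa,b/\kappa^\gamma)$ for a constant $\kappa>0$ changes nothing, and we call this a rescaling. A specification is *identified* if only its rescalings can produce the same law of $X$, whichever mechanisms in the given class act on the two specifications.

**Theorem 1 (Identifiability).** *Among specifications satisfying C1 and C2, the following hold.*

*(1) Under (H), two specifications can produce the same law of $X$ if and only if their odds (2.4) agree for all $k$ and almost all $t$.*

*(2) Under (H), a specification is identified if and only if none of the following holds:*

- *(a) $\gamma=1$;*
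- *(b) $\gamma=0$ and $G$ is a gamma law;*
- *(c) $0<\gamma\ne1$, $G(dw)\propto w^{\alpha-1}e^{-\nu w-\eta w^\gamma}dw$ for some real $\alpha,\nu,\eta$, and there is a time interval on which $A+\nu>0$ and $(B+\eta)/(A+\nu)^\gamma$ is constant.*

*(3) If C1 is narrowed to step functions, (a) is the only exception under (H).*

*(4) Under (F), and hence under (I), every specification is identified.*

In particular, a model with log-normal frailty is identified under (H) exactly when $\gamma\ne1$, even if the analyst does not know the frailty family. The survival function $\int e^{-B(t)w^\gamma}G(dw)$ is then identified without any person-time. Since $G$ is common to all covariate values, so are $\beta_1$ and $\beta_2$, provided $Z$ does not lie in a hyperplane.

The odds reveal absolute rates for the following reason. Their dependence on $k$ displays the shape of $\mu_t$, and this shape changes at a speed set by $a$ and $b$. In case (a) the odds do not depend on $k$. In cases (b) and (c), $\mu_t$ changes only in scale and total mass. For gamma frailty, this preservation of shape goes back to Vaupel, Manton and Stallard (1979).

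Case (a) obstructs variable selection. At $\gamma=1$ the odds equal $b/a$. Thus $(\beta_1,\beta_2)$ and $(\beta_1+v,\beta_2+v)$ produce the same data under suitable mechanisms, for every $v$. A covariate that raises only the recurrence rate cannot be distinguished from one that lowers only the death hazard. No selection procedure is then consistent throughout (H).

### 2.3 Variable selection and estimation procedure

For estimation we take the model fitted by Chan et al. (2024), with fixed knots. Thus $u\sim N(0,\phi^2)$, and $r_0,h_0$ are step functions with values $\mathbf r,\mathbf h$ on $Q$ given intervals. Write $\beta=(\beta_1,\beta_2)\in\mathbb R^{p_n}$ and $\theta=(\beta,\log\mathbf r,\log\mathbf h,\gamma,\phi)$. A subject with $Z=z$ has the parameter

$$\vartheta=U_z\theta=(\log\mathbf r+\beta_1^\top z\,\mathbf 1,\ \log\mathbf h+\beta_2^\top z\,\mathbf 1,\ \gamma,\ \phi)\in\mathbb R^{2Q+2},$$

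which defines the matrix $U_z$.

Let $\mathcal Z$ be the covariate space, and let $\mathcal K$ be a fixed compact convex subset of $\mathbb R^{2Q+1}\times(0,\infty)$. Put $\Theta=\{\theta:U_z\theta\in\mathcal K\text{ for all }z\in\mathcal Z\}$. For $n$ independent and identically distributed subjects, let $\ell_n(\theta)=\sum_i\ell(U_{Z_i}\theta;X_i)$, where $\ell$ is (2.5) or (2.6). We apply BAR to a least-squares approximation (Wang and Leng, 2007).

**Step 1:** Find a maximizer $\tilde\theta$ of $\ell_n$ over $\Theta$, with regression part $\tilde\beta$.

**Step 2:** Let $\Omega_n$ be the inverse of the $\beta$-block of $\{-\nabla^2\ell_n(\tilde\theta)\}^{-1}$.

**Step 3:** Starting from $\beta^{(0)}=\tilde\beta$, iterate

$$\beta^{(m+1)}=\arg\min_\beta\Big\{(\beta-\tilde\beta)^\top\Omega_n(\beta-\tilde\beta)+\lambda_n\sum_{j=1}^{p_n}\big(\beta_j/\beta_j^{(m)}\big)^2\Big\}.$$

Here $j$ indexes coordinates, and a coordinate that reaches zero stays at zero.

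**Step 4:** Let $\hat{\mathcal A}=\{j:\beta_j^{(m)}\not\to0\}$. Obtain $\hat\theta$ by maximizing $\ell_n$ over $\Theta$ with $\beta_j=0$ outside $\hat{\mathcal A}$.

### 2.4 Oracle properties and efficiency

Let $\theta_0$ be the true value. Its regression part $\beta_0$ has support $\mathcal A$ of size $q_n\ge1$ and smallest nonzero absolute value $\beta_{\min}$. The constants in the following conditions do not depend on $n$.

**C3.** The coordinates of $z\in\mathcal Z$ are uniformly bounded. The eigenvalues of the second moment matrix of $(1,Z)$ are bounded away from zero and infinity.

**C4.** The value $\gamma_0$ is fixed, and $\mathcal K$ contains a ball of fixed radius around $U_z\theta_0$ for every $z\in\mathcal Z$.

**C5.** One of the following holds.

- (H) holds with $S_k(\tau)\ge s_k$ for constants $s_k>0$, $\gamma_0\ne1$, and $\ell=\ell^H$.
- (I) holds with $S(\tau\mid z)\ge s_0>0$, and $\ell=\ell^I$.

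**C6.** $p_n^2/n\to0$, $\lambda_n/p_n\to\infty$ and $\lambda_nq_n/(n\beta_{\min}^2)\to0$.

Let $J=-n^{-1}E\nabla^2\ell_n(\theta_0)$ and $\Sigma=n^{-1}\operatorname{Var}\nabla\ell_n(\theta_0)$. A subscript $\mathcal A$ keeps the coordinates in $\mathcal A$ and all non-regression coordinates.

**Theorem 2 (Oracle properties).** *Under C3–C6, the eigenvalues of $J$ are bounded away from zero and infinity, and:*

*(1) $P(\hat{\mathcal A}=\mathcal A)\to1$.*

*(2) $\hat\theta_{\mathcal A}-\theta_{0\mathcal A}=n^{-1}J_{\mathcal A}^{-1}\nabla_{\mathcal A}\ell_n(\theta_0)+o_p(n^{-1/2})$ in Euclidean norm.*

*(3) For $\ell^H$, both $J$ and $\Sigma$ equal*

$$I=E\sum_{j=1}^N\frac{\rho_{j-1}(T_j)}{\{1+\rho_{j-1}(T_j)\}^2}\{\nabla_\theta\log\rho_{j-1}(T_j)\}^{\otimes2}, \tag{2.7}$$

*and $\sqrt n\,v_n^\top I_{\mathcal A}^{1/2}(\hat\theta_{\mathcal A}-\theta_{0\mathcal A})\to N(0,1)$ in distribution for any unit vectors $v_n$. For $\ell^I$ and a fixed data law, $\sqrt n(\hat\theta_{\mathcal A}-\theta_{0\mathcal A})$ is asymptotically centered normal with covariance $J_{\mathcal A}^{-1}\Sigma_{\mathcal A}J_{\mathcal A}^{-1}$.*

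Criterion (2.5) conditions on the event times and ignores every subject with an empty record. Under (H), this costs nothing asymptotically.

**Theorem 3 (Efficiency).** *Take the model of Section 2.3 in fixed dimension, with bounded covariates. Treat the law of $Z$ and the mechanism in (H) as nuisance parameters. Suppose that under the true mechanism, $C_k$ has on $(t_k,\tau)$ a hazard function bounded below by a constant $c_k>0$, for each $k$.*

*Then the efficient score for $\theta$ is $\nabla_\theta\ell^H$, and the efficient information is (2.7). The same holds in the submodel with known support. In the direction that adds the same vector to $\beta_1$ and $\beta_2$, the information is $O\{(\gamma-1)^2\}$ as $\gamma\to1$.*

Under the conditions of both theorems, $\hat\theta$ based on $\ell^H$ therefore attains the efficiency bound of the true submodel.

## 3 Censoring at the Last Recorded Event

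A common substitute for the unknown follow-up time is $Y^*=T_N$, with $Y^*=0$ for an empty record. It is known that censoring at the last encounter can bias risk estimates (Lesko et al., 2018). We determine its effect on the direction of association.

Assume (I), C1 and C2. The true death hazard at $t$ after $k$ recurrences is

$$d_k(t)=b(t)M_t(k+\gamma)/M_t(k).$$

It increases with $k$ if $\gamma>0$, is constant if $\gamma=0$, and decreases if $\gamma<0$. Let $d_k^*(t)$ be its apparent counterpart: the density of a recorded death at $t$ after $k$ recurrences, divided by the probability of having $Y^*\ge t$ and $k$ recurrences before $t$.

**Theorem 4 (Apparent association).** *Let $t\in(0,\tau)$ be a continuity point of $a$ and $b$.*

*(1) If $\gamma\ge1$, then $d_k^*(t)$ is strictly increasing in $k$.*

*(2) If $\gamma\le0$, then $d_k^*(t)$ is strictly decreasing in $k$.*

*(3) If $0<\gamma<1$, let $C$ be the minimum of $\tau$ and an exponential time with rate $\zeta$. For any $k_0$, we have $d_0^*(t)>\dots>d_{k_0}^*(t)$ for all sufficiently large $\zeta$.*

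At $\gamma=0$, death is independent of the recurrence process given $Z$. Part (2) shows that each recurrence nevertheless appears protective, under every censoring law in (I). A positive association is guaranteed to keep its direction only when $\gamma\ge1$.

## 4 Implications for the MIMIC-III Database

Chan et al. (2024) analyze 2822 patients with 1153 readmissions. They report $\hat\gamma=-0.492$ with BAR and $-0.564$ with the method of Han et al. (2020). Their follow-up contains the readmissions and ends at discharge or death, so we read it as ending with the last recorded stay. If stays are idealized as points, this is $Y^*$.

About 71% of the stays in that sample are a patient's last, and reversal can occur at such levels of censoring. To illustrate, take constant rates, exponential censoring with rate $\zeta$, and $\tau=\infty$. A patient with frailty $w$ has total event rate $\psi=aw+bw^\gamma$ and apparent death hazard $bw^\gamma(\psi+\zeta)/\psi$. The derivative of its logarithm with respect to $\log w$ is

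$$\gamma-\frac{\zeta}{\psi+\zeta}\cdot\frac{aw+\gamma bw^\gamma}{\psi}.$$

Suppose $\gamma=1/2$, recurrence is three times as likely as death, and the chance $\zeta/(\psi+\zeta)$ of no further record is $0.7$. The derivative is then $-0.1125$.

A negative fitted association therefore does not by itself show that patients prone to readmission have lower mortality. We have not reanalyzed the data, and we do not claim that the reported sign is wrong. Criteria (2.5) and (2.6) provide a check that does not depend on $Y^*$.

## 5 Discussion and Conclusion

The joint frailty model can be identified and its variables selected without follow-up times. When dropout may depend on past events, the event types carry all the efficient information. The familiar specification $\gamma=1$ is then the one in which covariates cannot be assigned to a submodel.

The results have limits. Condition C2 excludes bounded frailties, for which we give no classification. Theorems 2 and 3 assume a correctly specified parametric model, and Step 1 requires a global maximizer. We do not claim that $\ell^I$ is efficient under (I). Finally, absolute rates under (H) are recovered through the frailty structure. Their estimates may be imprecise when recurrences are rare, and sensitive to a frailty that changes over time. We have not studied finite-sample performance.

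## Appendix I: Proof of Identifiability

For fixed $t>0$, write $K=\log M_t$ and $g=\max(1,\gamma)$. Let $E_s$ denote expectation under the probability proportional to $w^s\mu_t(dw)$, and keep $u=\log w$.

The function $K$ is finite for $s\ge\min(0,\gamma)$. It is strictly convex because C2 makes the support of $G$ unbounded. Both $w\mu_t$ and $w^\gamma\mu_t$ integrate $e^{cw}$ for $c<A$. Tildes denote a second specification, and $\kappa_*$ denotes the image of a measure under $w\mapsto\kappa w$.

The first lemma is a form of Hardy's (1917) criterion.

**Lemma 1.** *(i) A finite signed measure on $\mathbb R$ is zero if all its moments vanish and its total variation integrates $e^{c|x|}$ for some $c>0$.*

*(ii) Let $\Delta$ be a signed measure on $(0,\infty)^2$ with $\int e^{c(w+w')}d|\Delta|<\infty$ for some $c>0$. If $\int(ww')^s\,d\Delta=0$ for all integers $s\ge0$, then this holds for all real $s\ge0$.*

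**Proof.** In (i), the Fourier transform is analytic in a strip and has zero Taylor series. For (ii), apply (i) to the sum of the images of $\Delta$ under $\sqrt{ww'}$ and $-\sqrt{ww'}$, using $2\sqrt{ww'}\le w+w'$. The two images live on disjoint half-lines, so each is zero. ∎

**Lemma 2.** *Under C2, $\limsup_{s\to\infty}K'(s)/\log s=1/g$.*

**Proof.** With $c=\min(A,B)$, we have $M_t(s)\le\sup_ww^se^{-cw^g}$. Hence $K(s)\le(s/g)\log s+O(s)$. Convexity bounds $K$ below by an affine function and gives, for each $L>1$,

$$K'(s)\le\frac{K(Ls)-K(s)}{(L-1)s}\le\frac{L\log s}{(L-1)g}+O(1).$$

So the upper limit is at most $1/g$.

If it were smaller, then $M_t(gj)\le C^jj^{\sigma j}$ for some $\sigma<1$ and all integers $j\ge1$. The exponential series would give $\int e^{xw^g}d\mu_t<\infty$ for every $x$. Since $Aw+Bw^\gamma\le(A+B)w^g$ for $w\ge1$, this would give $Ee^{xW}<\infty$ for every $x$, contrary to C2. ∎

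**Lemma 3.** *Suppose $\rho_k(t)=\tilde\rho_k(t)$ for all $k$. Then $\gamma=\tilde\gamma$. If $\gamma\ne1$, then*

$$\mu_t\propto\kappa(t)_*\tilde\mu_t,\qquad\text{where }\ \kappa(t)^{\gamma-1}=\frac{\tilde b(t)\,a(t)}{\tilde a(t)\,b(t)}. \tag{A.1}$$

**Proof.** By the mean value theorem, $\log\rho_k=\log(b/a)+(\gamma-1)K'(k+O(1))$. The function $K'$ is increasing, so Lemma 2 gives

$$\limsup_{k\to\infty}\frac{|\log\rho_k|}{\log k}=\frac{|\gamma-1|}{\max(1,\gamma)}.$$

Also, $\rho_k\to\infty$ if $\gamma>1$ and $\rho_k\to0$ if $\gamma<1$. The odds thus determine $(\gamma-1)/\max(1,\gamma)$, which is strictly increasing in $\gamma$.

Now let $\gamma\ne1$ and $\hat\mu=\kappa_*\tilde\mu_t$, with corresponding $\hat M$ and $\hat K$. Equality of the odds says that

$$M_t(s+\gamma)\hat M(s+1)=M_t(s+1)\hat M(s+\gamma)$$

for integers $s\ge0$. Apply Lemma 1(ii) to $(w^\gamma w'-ww'^\gamma)\mu_t(dw)\hat\mu(dw')$. The identity extends to real $s\ge0$, so $K-\hat K$ has period $|\gamma-1|$ on $(1,\infty)$.

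We finish as in the Bohr–Mollerup theorem (Artin, 1964). The oscillation of $K'-\hat K'$ over one period is at most the increment of $K'+\hat K'$ over that period. By Lemma 2, the increments over $j$ consecutive periods sum to $O(\log j)$. The oscillation is therefore zero. Hence $K-\hat K$ is affine and periodic, and so constant. Uniqueness of Mellin transforms gives (A.1). ∎

**Proof of Theorem 1(1).** Necessity follows from (2.3) and positivity of the $S_j$.

For sufficiency, note that (2.3) with $e=0$ equals $\prod_{j=0}^kf_j(t_{j+1})S_j(t_{j+1})$, where $f_j(t)=a(t)M_t(j+1)/M_{t_j}(j)$. The function $\log(f_j/\tilde f_j)$ has bounded variation on $(t_j,\tau]$. This follows from C1 and monotonicity of $M_t$ in $t$, together with the finite frailty means when $j=0$.

Write its left-continuous version as $L_j^+-L_j^-$, with both terms nonnegative, nondecreasing and left-continuous. Then $S_j=e^{-L_j^+}$ and $\tilde S_j=e^{-L_j^-}$ define mechanisms in (H), and $f_jS_j=\tilde f_j\tilde S_j$. The densities (2.3) agree for $e=0$. Equal odds give agreement for $e=1$. ∎

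**Proof of Theorem 1(2) and (3).** Let $\gamma\ne1$, and suppose a second specification has the same odds. By continuity, (A.1) holds at all but finitely many $t$. Comparing means gives

$$\kappa(t)=\frac{M_t(1)/M_t(0)}{\tilde M_t(1)/\tilde M_t(0)}.$$

Thus the piecewise $C^1$ function $\kappa$ has a continuous version on $(0,\tau]$.

*Case 1: $\kappa$ is constant.* Rescale the second specification so that $\kappa=1$. Compare (A.1) at two times, and let $\Delta$ denote increments between them. Then

$$(\Delta A-\Delta\tilde A)w+(\Delta B-\Delta\tilde B)w^\gamma$$

is constant on the unbounded support of $G$. As $\gamma\ne1$, this forces $\Delta A=\Delta\tilde A$. So $a=\tilde a$. Then $b=\tilde b$ because $\kappa=1$, and $G=\tilde G$ by (A.1). For step functions, $\kappa$ is a continuous step function, so only this case occurs.

*Case 2: $\kappa$ is not constant.* There is an open interval on which all four rates are $C^1$ and $\kappa'\ne0$. Fix any $t_*$ in it, and rescale the second specification so that $\kappa(t_*)=1$. At $t_*$ we then have $(\tilde a,\tilde b)=(1+x)(a,b)$ for some $x$. For $f\in C_c^\infty(0,\infty)$, (A.1) reads

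$$\int f\,d\mu_t=c(t)\int f(\kappa(t)w)\,\tilde\mu_t(dw),\qquad c(t)=M_t(0)/\tilde M_t(0).$$

Differentiate at $t_*$, and put $\alpha=c'/(c\kappa')$ and $y=x/\kappa'$. This gives

$$\int\big[wf'(w)+\{\alpha-y(aw+bw^\gamma)\}f(w)\big]\mu_{t_*}(dw)=0.$$

This is a first-order linear differential equation for $\mu_{t_*}$ in the sense of distributions. Its solutions are multiples of

$$w^{\alpha-1}\exp(-yaw-ybw^\gamma/\gamma)\,dw\quad(\gamma\ne0),\qquad w^{\alpha-yb-1}e^{-yaw}\,dw\quad(\gamma=0).$$

Such a measure has infinite mass if $y\le0$. It also has infinite mass near zero if $y>0$ and $\gamma<0$. Hence $y>0$ and $\gamma\ge0$.

If $\gamma=0$, then $G$ is a gamma law, which is (b). If $\gamma>0$, then $G$ has the form in (c), with $A+\nu=ya>0$ and $B+\eta=yb/\gamma$ at $t_*$. The constants $\nu,\eta$ are determined by $G$, and $t_*$ was arbitrary. Therefore

$$b(A+\nu)=\gamma a(B+\eta) \tag{A.2}$$

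throughout the interval, which is (c).

*Each exception is unidentified.* In (a), the specification $(2a,2b,1,G)$ has the same odds. In (b) and (c), choose a smooth $\kappa\not\equiv1$ that is close to one in $C^1$ norm. Take $\kappa-1$ compactly supported inside $(0,\tau)$ in (b), and inside the stated interval in (c). Keep $\gamma$ and $G$, and set

$$\tilde A+\nu=\kappa(A+\nu),\qquad\tilde b=\kappa^{\gamma-1}\tilde ab/a.$$

In (b), $\nu$ is the rate of the gamma law. These rates satisfy C1. In (c), equation (A.2) gives $\tilde B+\eta=\kappa^\gamma(B+\eta)$. In both cases (A.1) holds, so the odds agree.

None of these alternatives is a rescaling, since each keeps $G$ and changes $a$. Part (1) completes the proof. ∎

**Proof of Theorem 1(4).** Under (F), formula (2.3) holds with the censoring product removed and $\mu_t$ replaced by $\mu_t^S(dw)=S(t\mid w)\mu_t(dw)$. Its dependence on $t_1$ when $k=1$ determines $a$ up to a constant, as in Wang, Qin and Chiang (2001). Rescale so that $a=\tilde a$.

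For almost every $t$, the densities now give all moments of $w\mu_t^S$ and of $b(t)w^\gamma\mu_t^S$. By Lemma 1(i), they determine both measures. Since $\mu_t^S$ is not a point mass, the ratio of the two measures determines $\gamma$ and $b(t)$. Finally, $\mu_t^S\uparrow G$ as $t\downarrow0$, because $C>0$. ∎

## Appendix II: Smoothness and Curvature of the Criteria

We work in the model of Section 2.3. Under $E_s$, the variable $u$ has density proportional to $e^{su-V(u)}$, where

$$V(u)=\Psi(u)+u^2/(2\phi^2),\qquad\Psi(u)=Ae^u+Be^{\gamma u}.$$

In bounds, $c$ and $C$ denote positive constants.

**Lemma 4.** *Uniformly over $\vartheta\in\mathcal K$ and $t\in(0,\tau]$, the $\vartheta$-derivatives of orders one to three of $\log\rho_k(t)$ and $\log P_t(k,e)$ are bounded by $C(1+k)^C$. Those of $\ell^H$ and $\ell^I$ are bounded by $L(X)=C(1+N)^C$, and each moment of $L(X)$ given $Z=z$ is bounded uniformly in $z$.*

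**Proof.** Take $s=k+1$ or $s=k+\gamma$. The derivatives of $su-V(u)-\log\phi$ of orders one to three are bounded by $C(1+|u|+\Psi)^4$. The derivatives of $\log M_t(s)$ are polynomials in $E_s$-expectations of their products.

Integration over $|u|\le1$ shows that $M_t(s)\ge ce^{-|s|}$. Hence

$$E_se^{|u|+\Psi}=\frac{\int e^{su+|u|}\,dG}{M_t(s)}\le e^{C(1+s^2)}.$$

It follows that $E_s(|u|+\Psi)^j\le C_j(1+s^2)^j$, which bounds the derivatives of $\log M_t(s)$. The same argument with $A=0$ handles both summands of $m(t)$, and hence $\log m(t)$. The derivatives of $\log a$, $\log b$ and $\log A$ are bounded.

Finally, $N$ is at most one plus a Poisson variable with mean $A(\tau)W$, and $W$ has moments of all orders. ∎

**Lemma 5.** *Fix $t>0$, and let $u_s$ solve $V'(u_s)=s$. For each integer $j\ge0$ and real $l$, we have $E_s(u^je^{lu})\sim u_s^je^{lu_s}$ as $s\to\infty$.*

**Proof.** We have $u_s\to\infty$, and $V''\ge\omega_s:=Ae^{u_s-1}$ on $[u_s-1,u_s+1]$. Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. The function $V(u_s+x)-sx-\omega_sH(x)$ is convex and minimized at zero.

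On either side of $u_s$, the variable $|u-u_s|$ is therefore stochastically smaller than $|x|$ under the density proportional to $e^{-\omega_sH(x)}$. Since $\omega_s\to\infty$, we get $E_se^{c|u-u_s|}\to1$ for every $c>0$. The claim follows from

$$|(1+x/u_s)^je^{lx}-1|\le e^{(j+|l|)|x|}-1\qquad(u_s\ge1).\qquad∎$$

**Lemma 6.** *Let $\gamma\ne1$. If the derivative of $\log\rho_k(t)$ in a direction $v\in\mathbb R^{2Q+2}$ vanishes for all $k$ and almost all $t$, then $v=0$.*

**Proof.** Dots denote derivatives in the direction $v$. Fix such a $t$, and put $\xi=\dot b/b-\dot a/a$ and $R(s)=E_s\dot V$, where

$$\dot V=\dot Ae^u+\dot Be^{\gamma u}+\dot\gamma Bue^{\gamma u}-\dot\phi u^2/\phi^3.$$

The hypothesis says that, for integers $s\ge0$,

$$R(s+\gamma)-R(s+1)=\xi+\dot\gamma E_{s+\gamma}u. \tag{A.3}$$

Multiply by $M_t(s+\gamma)M_t(s+1)$ and apply Lemma 1(ii) to

$$\{\xi+\dot\gamma u-\dot V(u)+\dot V(u')\}\,w^\gamma w'\,\mu_t(dw)\mu_t(dw'),\qquad u'=\log w'.$$

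This extends (A.3) to all real $s\ge0$.

We have $Ae^{u_s}\sim s$ if $\gamma<1$, and $\gamma Be^{\gamma u_s}\sim s$ if $\gamma>1$. In both cases $u_s\sim(\log s)/g$. Sum (A.3) along an arithmetic progression with step $|\gamma-1|$. By Lemma 5, along that progression,

$$\frac{R(s)}{s\log s}\to\frac{\dot\gamma}{g(\gamma-1)}.$$

Applying Lemma 5 directly to $\dot V$ shows that this limit is $0$ if $\gamma<1$ and $\dot\gamma/\gamma^2$ if $\gamma>1$. In either case $\dot\gamma=0$.

Put $\xi_1=\xi/(\gamma-1)$. By (A.3), $R(s)-\xi_1s$ is periodic, and hence bounded, on $[1,\infty)$. Integration by parts gives $s=E_sV'$. So the following is bounded as $s\to\infty$:

$$E_s\big[(\dot A-\xi_1A)e^u+(\dot B-\xi_1\gamma B)e^{\gamma u}-\dot\phi u^2/\phi^3-\xi_1u/\phi^2\big].$$

By Lemma 5, the expectations of $e^u$, $u^2$ and $u$ diverge at different orders. That of $e^{\gamma u}$ is bounded if $\gamma\le0$ and otherwise diverges at a fourth order. Hence $\xi=\dot\phi=\dot A=0$.

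This holds for almost all $t$, so $\dot a=0$ and then $\dot b=0$. Thus $v=0$. ∎

**Lemma 7.** *Under C4 and C5, there is $c>0$ such that, for all $z\in\mathcal Z$ and $\vartheta\in\mathcal K$, with $\vartheta_0=U_z\theta_0$,*

$$E\{\ell(\vartheta_0;X)-\ell(\vartheta;X)\mid Z=z\}\ge c\|\vartheta-\vartheta_0\|^2.$$

**Proof.** A superscript $0$ denotes evaluation at $\vartheta_0$, and KL denotes Kullback–Leibler divergence. Let $\pi_{k,t}$ be the Bernoulli law with odds $\rho_k(t)$. By (2.3) and C5, the left side is at least $F(\vartheta_0,\vartheta)$, where

$$F=\sum_{k\ge0}s_0\cdots s_k\int_0^\tau m^0(t)\{P_t^0(k,0)+P_t^0(k,1)\}\,\mathrm{KL}(\pi^0_{k,t}\Vert\pi_{k,t})\,dt\quad\text{for }\ell^H,$$

$$F=s_0\int_0^\tau m^0(t)\,\mathrm{KL}(P_t^0\Vert P_t)\,dt\quad\text{for }\ell^I.$$

The function $F$ does not otherwise depend on $z$ or $n$. Moments of the mixed Poisson law give $m(t)P_t(k,e)\le C_j(1+k)^{-j}$ for every $j$. Together with Lemma 4, this makes $F$ and its first three $\vartheta$-derivatives jointly continuous.

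Both $F$ and its gradient vanish at $\vartheta=\vartheta_0$. Since $\vartheta_0$ ranges within the compact set $\mathcal K\cap\{\gamma=\gamma_0\}$, it suffices to show that $F>0$ off the diagonal and that its Hessian on the diagonal is positive definite.

For $\ell^H$, $F=0$ means that the odds agree. By Theorem 1, the two specifications differ by a rescaling, which is trivial because $Eu=0$ in both. The Hessian is a positively weighted sum of integrals of $(\nabla\log\rho_k)^{\otimes2}$, so Lemma 6 makes it positive definite.

For $\ell^I$, substitute $y=u+\log A$ to get $k!\,P_t(k,e)=\int \exp(ky)\,n_e(y)\,dy$, where

$$\log n_0(y)=\text{const}+y-e^y-BA^{-\gamma}e^{\gamma y}-\frac{(y-\log A)^2}{2\phi^2},\qquad\frac{n_1(y)}{n_0(y)}=\frac ba A^{1-\gamma}e^{(\gamma-1)y}.$$

By Lemma 1(i) in the variable $e^y$, the law $P_t$ determines $n_0$ and $n_1$. Their ratio gives $\gamma$ and $(b/a)A^{1-\gamma}$. The coefficients of $y^2$ and $y$ in $\log n_0$ give $\phi$ and $A$. Letting $t$ vary gives $a$ and $b$. So $F=0$ implies $\vartheta=\vartheta_0$.

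A null direction of the Hessian has $\dot P_t=0$ for almost all $t$. Lemma 1(i) then gives $\dot n_0=\dot n_1=0$, the factor $\exp(-e^y)$ supplying the exponential moment. The same comparison of coefficients gives $\dot\gamma=\dot\phi=\dot A=0$, and then $\dot a=\dot b=0$. ∎

## Appendix III: Proof of the Oracle Properties and Efficiency

**Proof of Theorem 2.** Write $p=p_n$, $q=q_n$, $U_i=U_{Z_i}$ and $L_i=L(X_i)$. Condition C3 gives

$$c\|v\|^2\le E\|U_Zv\|^2\le C\|v\|^2,\qquad\|U_z\|_F^2\le Cp.$$

By Lemma 7, $n^{-1}E\{\ell_n(\theta_0)-\ell_n(\theta)\}\ge c\|\theta-\theta_0\|^2$ on $\Theta$. Hence the score has mean zero. With Lemma 4, this also gives the eigenvalue bounds for $J$.

The set $\Theta$ is bounded uniformly in $n$, so $q\beta_{\min}^2\le C$. By C6,

$$\frac{q^3}{n}\le C\,\frac p{\lambda_n}\cdot\frac{\lambda_nq}{n\beta_{\min}^2}\to0. \tag{A.4}$$

*Initial estimator.* We use the inequality of Maurer (2016). If real functions $f_i$ and vector-valued functions $F_i$ on a countable set satisfy $|f_i(x)-f_i(x')|\le\|F_i(x)-F_i(x')\|$, then, for independent random signs,

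$$E\sup_x\sum_i\epsilon_if_i(x)\le\sqrt2\,E\sup_x\sum_{i,k}\epsilon_{ik}F_{ik}(x).$$

Symmetrize and apply this conditionally on the data, with $F_i(\theta)=L_iU_i(\theta-\theta_0)$. Continuity allows a countable dense set of $\theta$. The centered version of $n^{-1}\{\ell_n(\theta)-\ell_n(\theta_0)\}$ then has expected supremum at most $Cr\sqrt{p/n}$ over $\Theta\cap\{\|\theta-\theta_0\|\le r\}$.

By the quadratic lower bound and Markov's inequality, $\|\tilde\theta-\theta_0\|/\sqrt{p/n}$ lies in $(2^{j-1},2^j]$ with probability at most $C2^{-j}$. Therefore $\|\tilde\theta-\theta_0\|=O_p(\sqrt{p/n})$.

*Hessian.* Second moments in Frobenius norm show that $n^{-1}\nabla^2\ell_n(\theta_0)$ and $n^{-1}\sum_iL_iU_i^\top U_i$ are within $O_p(p/\sqrt n)$ of their means. The latter mean has bounded operator norm. The third-derivative bound in Lemma 4 then gives, uniformly on $\Theta$,

$$\|n^{-1}\nabla^2\ell_n(\theta)+J\|\le O_p(1)\{p/\sqrt n+\sqrt p\,\|\theta-\theta_0\|\}. \tag{A.5}$$

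So, with probability tending to one, $\bar\Omega=\Omega_n/n$ has eigenvalues in $[1/C,C]$ for a fixed $C\ge1$.

*Selection.* We use a contraction argument of the kind in Dai et al. (2018). Put $\varepsilon=\lambda_n/n$ and

$$y=C\|\tilde\beta-\beta_0\|+4\varepsilon\sqrt q/\beta_{\min}.$$

By C6, $Cy^2\le\varepsilon/4$ and $Cy\le\beta_{\min}/2$ with probability tending to one. We work on this event.

Suppose $\|\beta^{(m)}-\beta_0\|\le\beta_{\min}/2$, as is true for $m=0$. Let $\Delta=\beta^{(m+1)}-\beta_0$, and let $D=\operatorname{diag}\{(\beta_j^{(m)})^{-2}\}$ on the nonzero coordinates. These include $\mathcal A$, and $\Delta$ vanishes elsewhere. On these coordinates,

$$(\bar\Omega+\varepsilon D)\Delta=\bar\Omega(\tilde\beta-\beta_0)-\varepsilon D\beta_0.$$

The right side has norm at most $y$, so

$$C^{-1}\|\Delta\|^2+\varepsilon\Delta^\top D\Delta\le y\|\Delta\|.$$

Thus $\|\Delta\|\le Cy\le\beta_{\min}/2$, which continues the induction, and $\Delta^\top D\Delta\le1/4$. Every coordinate outside $\mathcal A$ is at least halved in absolute value at each iteration. Those in $\mathcal A$ remain at least $\beta_{\min}/2$ in absolute value. This proves (1).

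*Refitting.* The rate argument and (A.5) apply to the true submodel with $q$ in place of $p$. Its maximizer is within $O_p(\sqrt{q/n})$ of the truth. By C4 it is interior with probability tending to one, since $q/\sqrt n\to0$. Expanding its score equation leaves a remainder $O_p(q^{3/2}/n)$, which is $o_p(n^{-1/2})$ by (A.4). This proves (2).

The score of $\ell^H$ is a sum of martingale differences, each a Bernoulli score. Hence $J=\Sigma=I$. The contribution of one subject to $v_n^\top I_{\mathcal A}^{-1/2}\nabla_{\mathcal A}\ell_n$ has variance one, and fourth moment $O(q)$ by Lemma 4 and C3. Lyapunov's theorem applies because $q/n\to0$. For $\ell^I$ and a fixed law, the ordinary central limit theorem applies. This proves (3). ∎

**Proof of Theorem 3.** Condition on $Z$ and on $k$ recorded recurrences at $t_1,\dots,t_k$. Set $T_{k+1}=\infty$ if nothing more is recorded. On $(t_k,\tau]$, this time has density

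$$\{aM_t(k+1)+bM_t(k+\gamma)\}\,S_k(t)/M_{t_k}(k).$$

Its mass at infinity is at least $M_\tau(k)/EW^k$. For each $k$, this is bounded away from zero uniformly in the history and covariates. The likelihood of the record is the product of these time factors and $\exp(\ell^H)$.

Let $\mathcal T_k$ be the space of square-integrable functions of $(Z,T_1,\dots,T_{k+1})$, multiplied by the indicator of at least $k$ recorded recurrences, that have mean zero given $Z$ and the first $k$ events. Reveal the times and types of the record alternately. The resulting martingale differences of the full score give the orthogonal decomposition

$$\text{score for }\theta=\nabla_\theta\ell^H+\sum_{k\ge0}\chi_k,$$

where the coordinates of $\chi_k$ lie in $\mathcal T_k$. The series converges in $L^2$, and $\nabla_\theta\ell^H$ is orthogonal to every $\mathcal T_k$.

A change of mechanism leaves the type factors unchanged, so its score lies in $\bigoplus_k\mathcal T_k$. For the converse, fix $k$ and a smooth function $\chi(z,t_1,\dots,t_k,t)$ with compact support in $\{0<t_1<\dots<t_k<t<\tau\}$. Replace $S_k$ by $S_ke^{\epsilon\chi}$. This changes the dropout hazard by $-\epsilon\,\partial_t\chi$, and so gives a valid mechanism for small $|\epsilon|$.

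The score of this path is $\chi$ when $T_{k+1}$ is finite. At $T_{k+1}=\infty$, it takes the value that makes the conditional mean zero. Such functions $\chi$ are dense in $L^2$ on $\{T_{k+1}<\infty\}$. Because the mass at infinity is bounded below, these scores are dense in $\mathcal T_k$.

The submodels just used are differentiable in quadratic mean, jointly in $\theta$ and finitely many such $\epsilon$. Indeed, this holds for the complete data consisting of $Z$, $W$, the uncensored events and the $C_k$. The property passes to any measurable function of the data, whose score is the conditional expectation of the complete-data score (Bickel et al., 1993, Appendix A.5).

The nuisance tangent space is therefore $\bigoplus_k\mathcal T_k$ together with the centered functions of $Z$. Removing the projection on this space leaves $\nabla_\theta\ell^H$, whose variance is (2.7). The argument is unchanged when some coordinates of $\beta$ are fixed at zero.

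Finally, in the direction that shifts $\beta_1$ and $\beta_2$ equally, the derivative of $\log\rho_k$ vanishes at $\gamma=1$. Apply Lemma 4 on a compact set that includes $\gamma=1$. This derivative is then at most $C|\gamma-1|(1+k)^C$ in absolute value, and substitution in (2.7) gives the last claim. ∎

## Appendix IV: Proof of Theorem 4

Consider a subject with frailty $w$ who is alive and uncensored at $t$. The probability of a further recorded event is

$$\varpi(w)=E\{1-e^{-x}\mid C\ge t\},\qquad x=\{A(C)-A(t)\}w+\{B(C)-B(t)\}w^\gamma.$$

The factor $S(t)A(t)^k/k!$ cancels in the ratio defining $d_k^*$, so

$$\frac{b(t)}{d_k^*(t)}=\frac{\int w^k\varpi(w)\,\mu_t(dw)}{M_t(k+\gamma)}=E_{k+\gamma}\{w^{-\gamma}\varpi(w)\}. \tag{A.6}$$

For any strictly monotone $f$ with finite expectations,

$$E_{s+1}f-E_sf=\operatorname{Cov}_s(f,w)/E_sw.$$

So $E_sf$ moves strictly in the direction of $f$ when $s$ increases by one. This also proves the stated behavior of $d_k=bE_kw^\gamma$.

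The event $C>t$ has positive probability. On it, with $x'=dx/du$,

$$\frac d{du}\log\{w^{-\gamma}(1-e^{-x})\}=-\gamma+\frac{x'}{e^x-1}.$$

Note that $0<x/(e^x-1)<1$. If $\gamma\ge1$, then $x'\le\gamma x$ and the derivative is negative. If $\gamma\le0$, then $x'>\gamma x$ and the derivative is positive. Averaging over $C$ and using (A.6) proves (1) and (2).

In (3), $\zeta\varpi(w)\to a(t)w+b(t)w^\gamma$ as $\zeta\to\infty$. Moreover, $\zeta\varpi(w)\le w\sup a+w^\gamma\sup b$. Dominated convergence in (A.6) gives

$$\frac{d_k^*(t)}{\zeta}\to\frac{\rho_k(t)}{1+\rho_k(t)}.$$

Since $\rho_k=(b/a)E_{k+1}w^{\gamma-1}$ is strictly decreasing in $k$ for $\gamma<1$, part (3) follows. ∎
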